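# Finite-time Consensus Under the Fractional-power Algorithm and Periodic Directed Switching Is Highly Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which periodically switching directed graphs allow the fractional-power consensus algorithm to reach exact agreement in finite time. The agents are scalar and have no inherent dynamics. We first give a necessary and sufficient graph condition for asymptotic consensus and, when all graphs are undirected, a necessary and sufficient condition for finite-time consensus. Both can be checked in polynomial time. We then show that no checkable condition characterizes finite-time consensus for directed graphs. For every exponent $\alpha\in(0,1)$ and every sufficiently large fixed number of agents, the problem is undecidable for graphs drawn from a fixed finite weighted family. For rational $\alpha$, unweighted graphs suffice and the problem is $\Pi^1_1$-complete, so it is strictly harder than the halting problem. The hardness persists when the union of the graphs is strongly connected and asymptotic consensus is guaranteed. The proof makes the algorithm simulate counter machines, using a small network in which two agents merge in finite time exactly when a signal reaches zero.

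## I. Introduction

A central aim of consensus theory is to read the behavior of a network from its interaction graph. For the linear algorithm this aim has largely been met. Under periodic switching, asymptotic consensus holds exactly when the union of the graphs has a directed spanning tree [2], [3].

A standard way to obtain agreement in finite time is to replace each difference $x_j-x_i$ by a signed fractional power of it. In [4], this algorithm is analyzed for fixed undirected graphs. In [5], it is analyzed for switching connected undirected graphs, and it is observed that a connected union does not suffice. In [6], sufficient conditions that allow disconnected graphs are given for a related algorithm. In [1], Cao and Ren consider directed graphs that have a spanning tree at every instant. They ask whether this assumption can be weakened to a joint one [1, Remark IV.5], and show by a three-agent example that the usual joint condition does not even give asymptotic consensus. Their example leaves open what the right condition is.

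The known decision results for linear consensus suggest that such a condition should exist. Asymptotic consensus under arbitrary switching among finitely many stochastic matrices is decidable [7], [8]. Finite-time linear averaging [9], [10] under a given periodic schedule reduces to nilpotency of one matrix. Undecidability is known for mortality and stability of piecewise affine and saturated linear systems [11], [12], with $\Pi^0_2$-completeness over the integers [13], and recently for Lyapunov stability of polynomial vector fields [14]. In those results the instance supplies the coefficients of the system. In our problem the algorithm is fixed, preserves order and never increases distances. The instance supplies only the order in which graphs appear.

Our starting point is that each step of the example in [1] acts as an assignment: one agent takes the exact value of another. We ask what a periodic schedule of such steps can compute, and obtain the following answers for scalar agents without inherent dynamics.

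1. Asymptotic consensus is characterized by a product of Boolean matrices (Theorem III.1).
2. For undirected graphs, finite-time consensus is characterized by a product of averaging matrices (Corollary III.3).
3. For directed graphs and a sufficiently large fixed number of agents, finite-time consensus is undecidable for every exponent. It is $\Pi^1_1$-complete for rational exponents and unweighted graphs (Theorem V.1).

The third is the main result. To our knowledge, no undecidability result for this algorithm was known. Simulating counter machines by dynamical systems follows [11]–[13], and the use of guessed integers to reach $\Pi^1_1$ follows [15], [16]. The new work is to realize the simulation by this algorithm, with control of all initial states. No theorem of [1] is used.

Section II states the problem, and Section III proves the two criteria. Section IV develops the simulation tool, and Section V proves the main result. Section VI contains examples, and Section VII concludes.

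## II. Preliminaries and Problem Statement

### A. Notations

Fix $\alpha\in(0,1)$ and write $\sigma(s)=\operatorname{sgn}(s)|s|^\alpha$. The maximum norm is $\|\cdot\|$, the all-one vector is $\mathbf 1$, and the *diameter* of $x$ is $D(x)=\max_i x_i-\min_i x_i$.

A set of integers is $\Pi^1_1$ if membership can be written as "for every real $x$, an arithmetical statement about $x$ holds." It is $\Pi^1_1$-hard if every $\Pi^1_1$ set reduces to it by a computable map, and $\Pi^1_1$-complete if it is both. A $\Pi^1_1$-hard set is undecidable and lies outside the arithmetical hierarchy [17].

### B. Graph Theory Notions

A directed graph $\mathcal G$ on $n$ agents is given by weights $a_{ij}\ge0$. If $a_{ij}>0$, there is an edge from $j$ to $i$, and we say that $i$ *listens to* $j$. The graph is *unweighted* if all $a_{ij}\in\{0,1\}$, and *undirected* if $a_{ij}=a_{ji}$.

A *source component* is a strongly connected component that no edge enters. Let $\mathcal R_i$ be the set of agents in source components from which $i$ can be reached, allowing paths of length zero. This set is nonempty. The *root matrix* $R(\mathcal G)$ has entry $(i,j)$ equal to $1$ if $j\in\mathcal R_i$, and $0$ otherwise.

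### C. Problem Statement

Consider scalar agents obeying

$$\dot x_i=\beta\sum_{j}a_{ij}(t)\,\psi(x_j-x_i),\qquad \beta>0. \tag{1}$$

Here $\psi$ is either $\sigma$, or the function used in [1], which equals $\sigma$ on $[-1,1]$ and the identity elsewhere.

A *schedule* is a finite list $(\mathcal G_1,\dots,\mathcal G_\ell)$. Each graph is held for one *phase* of length $\tau>0$, and the list repeats forever. Let $\Phi$ denote the map of one period. The schedule achieves *asymptotic consensus* if $D(x(t))\to0$ for every initial state. It achieves *finite-time consensus* if, for every initial state, $D(x(T))=0$ for some finite $T$.

**Lemma II.1.** *For any two solutions of (1), $\max_i(x_i-y_i)$ is nonincreasing. Consequently, solutions are unique in forward time and global, $\|x-y\|$ and $\max_i x_i$ are nonincreasing, and $\min_i x_i$ is nondecreasing.*

*Proof:* If $i$ attains the maximum, then $x_j-x_i\le y_j-y_i$ for all $j$, so $\dot x_i\le\dot y_i$. Hence the upper Dini derivative of the maximum is nonpositive. For the last two claims, compare with constant solutions. ∎

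The same argument shows that a subsolution of a scalar equation $\dot z=F(t,z)$ that starts below a supersolution stays below it, provided $F$ is nonincreasing in $z$. We also use translation invariance and the following scaling: for a fixed graph and $\psi=\sigma$,

$$x(t)\text{ is a solution}\ \Longrightarrow\ \lambda\,x(|\lambda|^{\alpha-1}t)\text{ is a solution, for all }\lambda\neq0. \tag{2}$$

## III. Asymptotic Consensus and a Reduction to Small Diameters

We first determine when an extreme value survives a phase.

**Lemma III.1.** *Fix a graph, and let $M\ge\max_j x_j(0)$.*

*(i) If $x_i(t)=M$ for some $t>0$, then $x_j(0)=M$ for all $j\in\mathcal R_i$.*

*(ii) If $x_j(0)=M$ for all $j\in\mathcal R_i$ and $D(x(0))$ is sufficiently small, then $x_i(\tau)=M$.*

*The same statements hold for lower bounds.*

*Proof:* (i) An agent that equals $M$ at a positive time has a nonnegative left derivative. All agents it listens to must therefore equal $M$ at that time, and so must all agents from which it can be reached.

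Let $\mathcal C\subseteq\mathcal R_i$ be a source component. It evolves autonomously and equals $M$ at time $t$, so its maximum is $M$ throughout $[0,t]$. By the preceding observation, all of $\mathcal C$ equals $M$ on $(0,t]$, and hence at time $0$.

(ii) Restrict (1) to the agents from which $i$ can be reached, and let $E$ be $M$ minus their minimum. The source components stay at $M$. By (i) for lower bounds, $E(0)>0$ implies $E(1)<E(0)$. Compactness gives $\theta<1$ such that $E(0)=1$ implies $E(1)\le\theta$. By (2), a value $E\le1$ shrinks by the factor $\theta$ within time $E^{1-\alpha}$. Thus $E$ vanishes by time $E(0)^{1-\alpha}/(1-\theta^{1-\alpha})$. ∎

**Theorem III.1.** *Let $R=R(\mathcal G_\ell)\cdots R(\mathcal G_1)$. The following are equivalent.*

*(a) The schedule achieves asymptotic consensus.*

*(b) $D(x(t))\to0$ whenever $D(x(0))$ is sufficiently small.*

*(c) Any two rows of $R^{n^2}$ have intersecting supports.*

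*Proof:* Assume (c), put $k=n^2$, and suppose that $D(\Phi^kx)=D(x)>0$. Then some agent ends at $\max x$ and another ends at $\min x$. Applying Lemma III.1(i) backward through the phases, $x$ equals $\max x$ on the support of one row of $R^k$ and $\min x$ on the support of another. This contradicts (c). Hence $D(\Phi^kx)<D(x)$ whenever $D(x)>0$. Every limit point $\bar x$ of the bounded sequence $(\Phi^{kj}x)_j$ satisfies $D(\Phi^k\bar x)=D(\bar x)$, so $D(\bar x)=0$. This proves (a), and (a) implies (b).

Now suppose that rows $i,j$ of $R^{n^2}$ have disjoint supports. Consider the graph on ordered pairs with an edge $(a,b)\to(a',b')$ whenever $R_{aa'}R_{bb'}>0$. It has $n^2$ vertices, and every diagonal pair has a diagonal successor. So the diagonal cannot be reached from $(i,j)$, and the two rows of $R^k$ have disjoint supports for every $k$.

Given $k$ and a small $\delta$, start with value $\delta$ on the support of row $i$ of $R^k$, and $0$ elsewhere. By Lemma III.1(ii), the diameter after $k$ periods is still $\delta$. There are only finitely many states in $\{0,\delta\}^n$, so one of them keeps diameter $\delta$ forever. Thus (b) fails. ∎

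Condition (c) is the classical scrambling condition for stochastic matrices (see [7]), applied here to root matrices instead of adjacency matrices. It can be checked in polynomial time.

**Corollary III.2.** *A schedule achieves finite-time consensus if and only if all states of sufficiently small diameter reach consensus in finite time. This property does not depend on $\beta$, $\tau$, or the choice of $\psi$.*

*Proof:* The local property implies (b), and hence (a). Every trajectory then enters the region where the local property applies. In that region $\psi=\sigma$, and the substitution $y(t)=(\beta\tau)^{-1/(1-\alpha)}x(\tau t)$ gives $\beta=\tau=1$. ∎

**Corollary III.3.** *Suppose all graphs of the schedule are undirected. Let $B(\mathcal G)$ be the matrix that averages over each connected component, and put $B=B(\mathcal G_\ell)\cdots B(\mathcal G_1)$. Finite-time consensus holds if and only if $B^n=\mathbf 1\mathbf 1^T/n$.*

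*Proof:* Each component conserves its sum. By Lemma III.1(i), its diameter, if positive, strictly decreases. The compactness and scaling argument of Lemma III.1(ii) then shows that a small diameter vanishes within one phase. So $\Phi=B$ near consensus. By Corollary III.2, finite-time consensus is equivalent to nilpotency of $B$ on $\mathbf 1^\perp$. ∎

## IV. A Tool for Computing With the Consensus Algorithm

From now on, $\beta=\tau=1$ and $\psi=\sigma$. In this section the diameter is at most a small constant $\delta_0\le1$ that depends only on $\alpha$. Unspecified weights equal one, and an agent listens to nobody unless stated otherwise.

We use a reference agent $0$, a scratch agent $*$, and further agents called *registers*. The *content* of register $i$ is $v_i=x_i-x_0$. At most half of the registers are *main*, and the others are *auxiliary*. A *routine* is a finite sequence of graphs.

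**Lemma IV.1 (linear maps).** *Given a rational square matrix $L$, one can compute an unweighted routine and a rational $c\in(0,1/4]$ with the following effect. The vector $v$ of main contents is replaced by $cLv$, and the scratch agent and all auxiliary registers end equal to agent $0$.*

*Proof:* If $i$ listens only to a stationary agent $j$, then $|x_i-x_j|^{1-\alpha}$ decreases at rate $1-\alpha$. So $i$ copies $j$ exactly within one phase. Likewise, two agents that listen to each other reach their average within one phase. Copying $j$ to $*$ and then averaging $i$ with $*$ performs

$$\operatorname{mix}(i,j):\quad x_i\leftarrow (x_i+x_j)/2,$$

and changes no other agent except $*$. This gives four operations.

- Copying agent $0$ clears a register.
- Applying $\operatorname{mix}(k,0)$ to every register $k$ halves all contents.
- Applying $\operatorname{mix}(i,j)$, and then $\operatorname{mix}(k,0)$ for all registers $k\ne i$, performs $v_i\leftarrow v_i+v_j$ followed by halving all contents.
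- Applying $\operatorname{mix}(i,0)$, and then $\operatorname{mix}(k,j)$ for all $k\notin\{i,j,*\}$ including $k=0$, performs $v_i\leftarrow v_i-v_j$ followed by halving all contents.

Multiply $L$ by a common denominator. Clear the auxiliary registers and accumulate the product in them by additions and subtractions. Clear the main registers and add the result back. Finally, clear the auxiliary agents and halve as often as needed. ∎

A *gate* is a routine with three parts. A linear map loads some main registers, one fixed graph runs for one phase, and a linear map stores an output. Other data registers are only multiplied by the constants $c$.

We divide all contents by the product of these constants. This is harmless, because the properties asserted below are unchanged when inputs and output are multiplied by the same positive number. The output itself may depend on the actual scale, but we use only these properties. The symbol $D$ denotes an upper bound, at most $\delta_0$, on the actual diameter.

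The first gate adapts the quarter-square multiplier of analog computation.

**Lemma IV.2 (multiplier).** *There is an unweighted gate with output $P(S;h,v)$ that always satisfies*

$$|P(S;h,v)|\le\min(|h|,|v|). \tag{3}$$

*If $S\ne0$ and $|h|+|v|\le|S|/4$, then*

$$P(S;h,v)=\frac{1-\alpha}{2}\,\frac{hv}{S}\,e^{\theta},\qquad |\theta|\le C\Big(\frac{|h|+|v|}{|S|}+D\Big), \tag{4}$$

*where $C$ depends only on $\alpha$.*

*Proof:* Translate so that $x_0=0$. Two agents $z_\pm$ start at $0$. Agent $z_\pm$ listens to four stationary agents with values

$$S+v\pm h,\qquad S-v\mp h,\qquad -S,\qquad -S.$$

Write $\dot z_\pm=F_\pm(z_\pm)$ and $\Delta=z_--z_+$, and output $\Delta(1)/2$. The two lists of values can be matched to within $2|h|$, and also to within $2|v|$. Lemma II.1 gives (3).

For (4), assume $S>0$ by odd symmetry, and put $\rho=(|h|+|v|)/S$. Comparison with the stationary solution for $h=v=0$ gives $|z_\pm|\le\rho S$. All arguments of $\sigma$ thus have absolute value in $[(1-2\rho)S,(1+2\rho)S]$. By the mean value theorem, $\dot\Delta=-\lambda(t)\Delta+g(t)$, where

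$$\lambda(t)=4\alpha S^{\alpha-1}e^{O(\rho)}$$

and

$$g(t)=F_-(z_+)-F_+(z_+)=-\int_{-v}^{v}\!\int_{-h}^{h}\sigma''(S-z_++a+b)\,db\,da=4\alpha(1-\alpha)S^{\alpha-2}hv\,e^{O(\rho)}.$$

The implied constants depend only on $\alpha$. Since $\Delta(0)=0$,

$$\Delta(1)=\int_0^1 g(t)\,e^{-\int_t^1\lambda}\,dt=(1-\alpha)\frac{hv}{S}\,e^{O(\rho)+O(S)}.$$

Here we used $\ln(1-e^{-\max\lambda})=O(S)$ for $0<S\le1$. As $S\le D$, this proves (4). ∎

The second gate supplies branching. Its output must be exactly zero on an open set of inputs. This is possible because $\sigma$ is not Lipschitz at the origin.

**Lemma IV.3 (window).** *There is a gate with output $W(s,y)$ such that $|W(s,y)|\le|s|$ and*

$$W(s,y)=0\ \text{ if }|y|\ge|s|,\qquad W(s,y)\neq0\ \text{ if } s\ne0\text{ and }|y|\le|s|/5. \tag{5}$$

*Its weights depend only on $\alpha$. It can be taken unweighted if $\alpha$ is rational.*

*Proof:* *Step 1: A force with a flat zero.* Put $p=1/(1-\alpha)$, so that $p-1=p\alpha$. Choose a rational $\eta\in(0,1/6]$ with $4p\eta\le\eta^\alpha$, an integer $k\ge p\alpha/2$, and distinct positive integers $\nu_0,\dots,\nu_k$. Since Vandermonde matrices are invertible, there are nonzero integers $d_0,\dots,d_k$ for which $\mu_i=\sum_jd_j\nu_j^{-2i}$ satisfies

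$$\mu_0=\dots=\mu_{k-1}=0,\qquad \binom{\alpha}{2k}\mu_k>0.$$

For an integer $K\ge3$, set $a_j=|d_j|\nu_j^{-\alpha}$, $b_j=\operatorname{sgn}(d_j)K\nu_j$, and

$$F(w,z)=\sum_ja_j\big[\sigma(b_j+w-z)+\sigma(b_j-w-z)\big].$$

This function decreases in $z$. For $|w|\le1$, the binomial series gives

$$F(w,0)=2K^\alpha\sum_{i\ge k}\binom{\alpha}{2i}\mu_i\Big(\frac wK\Big)^{2i}=2\binom{\alpha}{2k}\mu_kK^{\alpha-2k}w^{2k}\big(1+O(K^{-2})\big).$$

Fix $K$ so large that

$$0<F(w,0)\le\tfrac12\eta^\alpha w^{p\alpha}\qquad(0<w\le1). \tag{6}$$

*Step 2: The network.* Translate so that $x_0=0$, and put $u=2s-4y$ and $v=s+y$. For each $j$ and each sign, a *follower* starts at $b_ju\pm u$ and listens to a stationary agent at $b_ju\pm v$. Its state is $b_ju\pm w(t)$, where

$$\dot w=\sigma(v-w),\qquad w(0)=u.$$

Two agents $z,z'$ start at $0$ and $\eta u$. Each listens to agent $0$ with weight one, and to the followers of index $j$ with weight $a_j$. The output is $W=z'(1)-z(1)$. Lemma II.1 gives $|W|\le\eta|u|$.

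If $u\ne0$, use (2) to normalize $u=1$. The phase then has length $|u|^{\alpha-1}$, computed with the original $u$. This length exceeds $p$ when $\delta_0$ is small. Both $z$ and $z'$ solve

$$\dot z=-\sigma(z)+F(w(t),z). \tag{7}$$

*Step 3: If $-1\le v/u\le0$, then $W=0$.* In this case $w$ decreases to $0$ at some time $t_0\le p$, with $|\dot w|\le2$. On $[0,t_0]$, zero is a subsolution of (7). The function $\bar z=\eta w^p$ is a supersolution, because (6) gives

$$\dot{\bar z}\ge-2p\eta w^{p\alpha}\ge-\tfrac12\eta^\alpha w^{p\alpha}\ge-\sigma(\bar z)+F(w,0)\ge-\sigma(\bar z)+F(w,\bar z).$$

Hence $0\le z\le z'\le\eta w^p$, and $z(t_0)=z'(t_0)=0$. By forward uniqueness, the two agents agree from then on.

*Step 4: If $0<v/u\le1$, then $W\ne0$.* Now $w$ stays in $(0,1]$. By (6), zero is a strict subsolution and $\eta$ is a supersolution. So $0<z\le z'\le\eta$ for $t>0$. No argument of $\sigma$ in (7) vanishes in this region, so (7) is locally Lipschitz there. The two solutions differ for small $t>0$, and therefore never meet.

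*Step 5: Conclusion.* If $|y|\ge|s|$, then either $u=0$ or $v/u\in[-1,0]$. If $s\neq0$ and $|y|\le|s|/5$, then $v/u\in(0,1]$. This proves (5). If $|y|<|s|$, then $|W|\le6\eta|s|\le|s|$.

When $\alpha$ is rational with denominator $b$, choose $\nu_j=(j+1)^b$, and scale the $d_j$ so that all $a_j$ are integers. A follower of weight $a_j$ can then be replaced by $a_j$ identical followers of weight one. ∎

## V. Finite-time Consensus Under a Directed Periodic Interaction Graph

We simulate machines of the following kind. A *machine* has states $1,\dots,Q$ and nonnegative integer counters $c_1,\dots,c_m$. Its *zero pattern* $\zeta\in\{0,1\}^m$ has $\zeta_i=1$ exactly when $c_i=0$.

For each pair $(q,\zeta)$ there is at most one instruction, and the machine halts if there is none. An instruction specifies a next state $q'$ and one action for each counter:

- keep it;
- add one;
- subtract one, allowed only if $\zeta_i=0$;
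- *guess*, that is, replace it by an arbitrary positive integer, allowed only if $i=1$ and $\zeta_1=1$.

The machine is *mortal* if it has no infinite run from any configuration. The next lemma is a version of a standard fact about countable nondeterminism [15], [16].

**Lemma V.1.** *For some fixed $m$, mortality of machines with $m$ counters is $\Pi^1_1$-hard.*

*Proof:* We use two classical results. First, there is a uniformly computable family of trees $T_e$ of finite sequences of positive integers such that $\{e:T_e\text{ has no infinite branch}\}$ is $\Pi^1_1$-complete [17, Ch. 16]. Second, counter programs compute all computable functions [18].

Code finite sequences bijectively by nonnegative integers. Fix a counter program $U$ that does not use counter $1$ and has the following behavior. Given $e,u,j$ and cleared work counters, it appends $j$ to the sequence $u$, and accepts exactly when the new $u$ lies in $T_e$. The machine for $e$ repeats three stages.

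1. Clear all counters except $u$, and load $e$ by increments.
2. Guess a value in counter $1$ and transfer it to $j$.
3. Guess again and run $U$, decrementing counter $1$ at each step. Halt if that counter is exhausted or $U$ rejects. Return to stage 1 if $U$ accepts.

From any configuration, each stage ends after finitely many steps. An infinite run therefore passes through stage 1 infinitely often, and from its first full round onward it builds an infinite branch of $T_e$. Conversely, an infinite branch gives an infinite run if the guesses in stage 3 are large enough. The number of counters does not depend on $e$. ∎

**Theorem V.1.** *For every $\alpha\in(0,1)$, there are an integer $n_0$ and a finite set of weights, equal to $\{0,1\}$ when $\alpha$ is rational, such that the following hold for all $n\ge n_0$ and $\beta,\tau>0$.*

*(i) Deciding whether a schedule on $n$ agents with these weights achieves finite-time consensus under (1) is $\Pi^1_1$-hard. This remains true for schedules that have a strongly connected union and achieve asymptotic consensus.*

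*(ii) If $\alpha$ is rational, the problem for unweighted schedules on $n$ agents is $\Pi^1_1$-complete.*

*Proof:* By Corollary III.2, we may keep the normalization of Section IV. Given a machine as in Lemma V.1, we construct a schedule that achieves finite-time consensus exactly when the machine is mortal.

*Step 1: The schedule.* The data registers are $S$ and $Y=(s,y_0,y_1,\dots,y_m)$. When $s\ne0$, put $\xi_i=y_i/s$. The intended encoding is

$$\xi_0\approx q,\qquad \xi_i\approx32^{-c_i}\quad(1\le i\le m).$$

For an instruction $I=(q,\zeta)$, define a linear map $L_I$ on $Y$. It keeps $s$ and replaces $y_0$ by $q's$. For the four actions listed above, it replaces $y_i$ by

$$y_i,\qquad y_i/32,\qquad 32y_i,\qquad y_1-s,$$

respectively. Its norm is at most $\Lambda=Q+32$. Let $\kappa=1/(N\Lambda)$, where $N\ge\max(8,2e^{2C})$ is a fixed integer.

Let $g_I$ be obtained by multiplying the following $2m+1$ numbers successively with the gate $P(S;\cdot,\cdot)$:

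$$W\big(s,4(y_0-qs)\big),\qquad W\big(s,4(y_i-\zeta_is)\big),\qquad y_i\qquad(1\le i\le m).$$

One period of the schedule computes

$$S'=\sum_Ig_I,\qquad Y'=\kappa\sum_IP(S;g_I,L_IY), \tag{8}$$

where the last gate is applied to each component separately. It stores $(S',Y')$ in the data registers, up to a common constant factor at most $1/4$, and sets all other agents equal to agent $0$.

The instructions are processed one at a time, reusing the same work registers. Thus the number of agents needed depends only on $\alpha$ and $m$, and any extra agents serve as auxiliary registers. The schedule is computable from the machine. Its union is strongly connected, because halving and subtraction join $*$ to every other agent in both directions.

*Step 2: One period.* Assume that the diameter $D$ at the start of the period is at most $\delta_0$. Call $I$ *active* if $g_I\ne0$. By (3) and (5), an active instruction requires

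$$s\ne0,\qquad|\xi_0-q|<\tfrac14,\qquad|\xi_i-\zeta_i|<\tfrac14,\qquad\xi_i\ne0\quad(1\le i\le m). \tag{9}$$

These conditions are mutually exclusive for different instructions. If no instruction is active, the period ends in exact consensus. Otherwise exactly one is active, $S'\ne0$, and (3) gives

$$\|Y'\|\le\kappa|S'|. \tag{10}$$

In both cases $|S'|\le\|Y\|$, so the new diameter is at most $D/2$. By Theorem III.1, the schedule achieves asymptotic consensus.

Call a state *regular* if $D\le\delta_0$, $S\ne0$, and $\rho:=\|Y\|/|S|\le\kappa$. By (10), a period with an active instruction ends in a regular state.

In a regular state, the two factors of every multiplication satisfy $|h|+|v|\le2\Lambda\rho|S|\le|S|/4$. So (4) applies, and a product of nonzero factors is nonzero. By (5), instruction $I$ is then active whenever

$$s\ne0,\qquad|\xi_0-q|\le\tfrac1{20},\qquad|\xi_i-\zeta_i|\le\tfrac1{20},\qquad\xi_i\ne0\quad(1\le i\le m). \tag{11}$$

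If $I$ is active in a regular state, then (4) and (8) give $s'\ne0$ and

$$\rho'\le\kappa\Lambda e^{2C}\rho\le\rho/2.$$

Writing $\tilde y_i$ for the $y_i$-component of $L_IY$, they also give

$$\xi_i'=\frac{\tilde y_i}{s}\,e^{\theta_i},\qquad|\theta_i|\le4C(\Lambda\rho+D). \tag{12}$$

This error bound at least halves in each period. Hence, if a regular initial state has sufficiently small $\rho$ and $D$, then, as long as instructions remain active, the errors in period $k$ are at most

$$\epsilon_k=\frac{2^{-k-1}}{200Q},\qquad\text{where }\sum_{k\ge0}\epsilon_k\le\frac1{200}. \tag{13}$$

*Step 3: A trajectory that never reaches consensus yields an infinite run.* The diameter of such a trajectory tends to zero. After discarding finitely many periods, every period has an active instruction $(q_k,\zeta^k)$, the state is regular, and (13) holds.

If the instruction in period $k$ has next state $q'$, then (12) gives $|\xi_0(k+1)-q'|\le1/100$. By (9), $q_{k+1}=q'$.

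For $i\ge1$, put $\lambda_i(k)=-\log_{32}|\xi_i(k)|$, which is finite by (9). Define the integer

$$c_i(k)=\lceil\lambda_i(k)-1/4\rceil$$

at $k=0$, and also for $i=1$ immediately after each guess. At all other times, update $c_i$ as the active instruction prescribes. Under an action other than a guess, $\lambda_i$ and $c_i$ change by the same amount, up to an error of at most $\epsilon_k$. Therefore

$$-0.3<c_i(k)-\lambda_i(k)<0.8$$

at all times.

If $\zeta^k_i=1$, then (9) gives $|\lambda_i(k)|<0.1$, so $c_i(k)=0$. If $\zeta_i^k=0$, it gives $\lambda_i(k)>0.4$, so $c_i(k)\ge1$. Immediately after a guess, $|\xi_1|<e^{\epsilon_k}/4<3/4$, so the second case applies and the guessed value is positive. Thus $(q_k,c(k))$ is an infinite run.

*Step 4: An infinite run yields a trajectory that never reaches consensus.* Let $(q_k,c(k))$ be an infinite run, and put

$$r_k=\frac1{25}-\sum_{j<k}\epsilon_j\ge0.035.$$

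Consider the initial states

$$y_0=q_0s,\qquad y_1=32^{-c_1(0)}e^{\omega}s,\qquad y_i=32^{-c_i(0)}s\quad(i\ge2),$$

parameterized by $\omega\in J_0=[-r_0,r_0]$, with all unused agents equal to agent $0$. Take $S>0$ and $s/S>0$ so small that these states are regular and (13) holds for all $\omega$.

Write $\omega_i(k)=\ln\big(32^{c_i(k)}\xi_i(k)\big)$. We construct nested compact intervals $J_k$ such that the following hold on $J_k$ after $k$ periods:

- the state is regular, $s\ne0$, and $|\xi_0-q_k|\le1/20$;
- $\xi_i>0$ for $i\ge1$, and $|\omega_i(k)|\le\sum_{j<k}\epsilon_j$ for $i\ge2$;
- the function $\omega\mapsto\omega_1(k)$ maps $J_k$ onto $[-r_k,r_k]$.

These statements hold for $k=0$. Suppose they hold for $k$. Since $e^{1/25}-1<1/20$ and $e^{1/25}/32<0.033$, condition (11) holds for the instruction that the run uses at step $k$. That instruction is therefore active on all of $J_k$. By (12), the claims other than those about counter $1$ hold at $k+1$. Also, $\xi_1(k+1)$ is continuous on $J_k$ by Lemma II.1.

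We claim that the range of $\xi_1(k+1)$ on $J_k$ contains the interval

$$\big\{32^{-c_1(k+1)}e^t:\ |t|\le r_{k+1}\big\}. \tag{14}$$

If the action on counter $1$ is not a guess, this follows from $|\omega_1(k+1)-\omega_1(k)|\le\epsilon_k$. If it is a guess, then

$$\xi_1(k+1)=(e^{\omega_1(k)}-1)e^{\theta_1}.$$

This function takes the value $0$ and a value of at least $r_ke^{-\epsilon_k}>0.034$. The interval (14) lies between them, because $c_1(k+1)\ge1$.

By continuity, some compact subinterval $J_{k+1}\subseteq J_k$ is mapped exactly onto (14). This completes the induction. For $\omega\in\bigcap_kJ_k$, the content $S$ is nonzero after every period, so consensus is never reached. Together with Lemma V.1, Steps 1–4 prove (i).

*Step 5: The upper bound.* Let $\alpha$ be rational and the graphs unweighted. Suppose an Euler polygon satisfies (1) up to a defect of norm at most $\epsilon$. The proof of Lemma II.1 shows that its distance from a solution grows at rate at most $\epsilon$. Since $\sigma$ is computable and has a computable modulus of continuity, $\Phi^k(x)$ is computable to any accuracy from the schedule, $k$, and approximations to $x$. So $D(\Phi^kx)=0$ is an arithmetical statement about $x$. Finite-time consensus is the statement

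$$\forall x\in\mathbb R^n\ \ \exists k:\quad D(\Phi^kx)=0,$$

which is $\Pi^1_1$. This proves (ii). ∎

**Remark V.2.** The difficulty exceeds that of the halting problem because one real initial state can store infinitely many guesses. It follows that no sound proof system with mechanically checkable finite proofs certifies all schedules that achieve finite-time consensus. Indeed, the set of schedules it certifies is recursively enumerable.

The construction also covers individual initial states and settling times.

**Corollary V.3.** *Let $\alpha$ be rational, $n\ge n_0$, and $\beta=\tau=1$.*

*(i) Given an unweighted schedule and a rational initial state, it is undecidable whether that state reaches consensus in finite time.*

*(ii) Some unweighted schedule achieves finite-time consensus although its settling time is unbounded on $\{x:D(x)\le\delta\}$ for every $\delta>0$.*

*Proof:* Take a machine without guesses, and start as in Step 4 with $\omega=0$. Suitable rational $S$ and $s$ can be computed from the machine. By (11)–(13), the trajectory follows the run, one instruction per period. If the run halts, the state satisfies (11) for a pair $(q,\zeta)$ that has no instruction. Then (9) fails for every instruction, and consensus follows. Since we may assume $m\ge2$, halting is undecidable [18], which proves (i).

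For (ii), take the machine that decrements one counter until it is zero and then halts. It is mortal. Arbitrarily large counter values can be encoded in states of arbitrarily small diameter. ∎

**Remark V.4.** The usual certificate of finite-time convergence is an inequality $\dot V\le-cV^\vartheta$ with $c>0$ and $\vartheta\in(0,1)$, where $V\geq0$ is locally bounded and vanishes exactly at consensus. Such a certificate bounds the settling time locally. By Corollary V.3(ii), it need not exist under periodic directed switching.

## VI. Examples

Both examples can be checked by hand.

*Example 1.* Following [1, Remark IV.5], take three agents. In successive phases, agent 2 listens to 3, agent 3 listens to 1, and agent 1 listens to 2. The union is a directed cycle. The matrix $R$, and also the period map near consensus, is

$$(x_1,x_2,x_3)\mapsto(x_3,x_3,x_1).$$

Rows 1 and 3 of every power have disjoint supports. By Theorem III.1, asymptotic consensus fails for every $\beta$ and $\tau$, however fast the switching is.

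*Example 2.* For $\alpha=1/2$, the middle phase of Lemma IV.3 uses thirteen agents, including agent $0$. Take

$$k=1,\quad(\nu_0,\nu_1)=(1,4),\quad(d_0,d_1)=(-2,2),\quad K=4,\quad\eta=1/64.$$

Then $(a_0,a_1)=(2,1)$, $(b_0,b_1)=(-4,16)$, and

$$F(w,0)=\sqrt{16+w}+\sqrt{16-w}-2\sqrt{4+w}-2\sqrt{4-w}.$$

This is a power series in $w^2$ with zero constant term and positive remaining coefficients. Since $F(1,0)<0.06<1/16$, inequality (6) holds.

With $u=1$ and $v=-1$, the signal $w$ reaches zero at time $2(\sqrt2-1)$, and the agents $z,z'$ have merged by then. With $u=1$ and any $v\in(0,1]$, they never merge. The graph is the same in both cases.

## VII. Conclusion

We studied the fractional-power consensus algorithm under periodic switching, for scalar agents without inherent dynamics. Asymptotic consensus, and finite-time consensus for undirected graphs, have polynomial-time criteria. Finite-time consensus for directed graphs is undecidable for every exponent once the fixed number of agents is large enough, and it is $\Pi^1_1$-complete for rational exponents and unweighted graphs. Hence the joint connectivity question raised in [1] has no decidable necessary and sufficient answer.

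We have not optimized $n_0$. We have also not settled the different problem in which consensus is required for every inherent dynamics with a given positive Lipschitz constant, since such dynamics can destroy the exact cancellations in our gates.
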